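# Counting Activated Pairs in Gaussian Correlation Networks: Minimax Theory and Application

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*An fMRI session is often summarized by the number of activated pairs, that is, pairs of voxels whose correlation exceeds a threshold. For $p$ voxels, the theory of thresholding supports this summary when the number $n$ of observations is at least of order $\log p$. This paper shows that, for independent Gaussian observations with unknown variances, the pairs can be counted without this condition. Suppose that pairs with absolute correlation in a fixed zone $(a,b]$, where $\operatorname{artanh}b\le3\operatorname{artanh}a$, may be counted either way. Then, for a fixed integer $q\ge1$ and $2p\le S\le p^2$, the minimax error over correlation matrices with $\sum_{i,j}|\rho_{ij}|^q\le S$ is $S\exp\{-\gamma n+O(\log n)\}$, uniformly in $p$. Here $\gamma$ is the error exponent for a single pair. A converse is proved for well-conditioned matrices with bounded absolute row sums, whose voxels are given random labels and signs. While $n\le c\log p$, no activated pair can be located, and two matrices with the same histogram of absolute correlations cannot be distinguished. For this class we characterize the network parameters that can be estimated from a bounded number of observations. The fraction of voxels that take part in the network is not among them.*

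**Keywords:** Correlation network, Minimax, Multiple comparisons, Permutation mixture, Neuroplasticity.

## 1. Introduction

Consider $p$ signals $X_i=(X_{i1},\dots,X_{in})$, $i=1,\dots,p$, and suppose that

$$(X_{1l},\dots,X_{pl}),\quad l=1,\dots,n,\quad\text{are independent } N\big(0,(\sigma_i\sigma_j\rho_{ij})_{i,j\le p}\big). \tag{1.1}$$

The scales $\sigma_i>0$ and the correlation matrix $R=(\rho_{ij})$ are unknown, and $R$ may be singular. Set $U_i:=X_i/|X_i|$, so that $r_{ij}:=\langle U_i,U_j\rangle$ is the sample correlation.

In wavelet analysis of fMRI data, $X_i$ consists of the empirical wavelet coefficients of the $i$th voxel on one scale; see Achard et al. (2006). Model (1.1) is exact if the noise is white and Gaussian and the underlying curves are centered Gaussian, with independent and identically distributed coefficient vectors on that scale. Then $\rho_{ij}$ is the correlation of the noisy coefficients. Coarse scales have few coefficients, so $n$ is small while $p$ is large.

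The problem is to estimate the number of activated pairs,

$$A_R(t):=\#\{i<j:\ |\rho_{ij}|>t\}.$$

A correlation equal to the threshold cannot be told from a slightly larger one, so some tolerance is needed. We fix $0<a<b<1$ and use the loss

$$L(\check A,R):=\operatorname{dist}\big(\check A,\ [A_R(b),A_R(a)]\big). \tag{1.2}$$

A sparse network has $O(p)$ activated pairs, and then a useful estimate must have a loss that is a small fraction of $p$.

The problem comes from Efromovich and Smirnova (2014). They correlated wavelet estimates of voxel signals before and after motor training, in a study with far more pairs than observations. They found more activated pairs after the training and inferred that more neurons take part in the network. This raises two questions. How many observations are needed to count the pairs? And can the same observations tell how many voxels are involved?

It is known that thresholding of sample correlations works when $n$ is at least of order $\log p$. See Bickel and Levina (2008) for estimation, Cai and Liu (2016) for multiple testing, and Fan, Rigollet and Wang (2015) for functionals. For fixed $n$ and a fixed threshold, on the order of $p^2$ pairs cross the threshold even if all voxels are independent. Hero and Rajaratnam (2011) describe the discoveries made for fixed $n$ when the threshold tends to one, and Lbath, Petersen and Achard (2023) study their number under dependence. The quadratic functional $\operatorname{tr}\Sigma^2$ of a covariance matrix can be estimated without an explicit relation between $n$ and $p$; see Chen, Zhang and Zhong (2010). We know of no comparable result for the count, nor of a description of what else can be learned from so few observations.

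The answers are as follows. If $\sum_{i,j}|\rho_{ij}|^q=O(p)$ for some $q$, then the number of observations needed to make the loss (1.2) smaller than $\delta p$ does not depend on $p$. When the tolerance zone is not too wide, the minimax error exponent equals that of a single comparison. On the other hand, for well-conditioned matrices with bounded absolute row sums, the counts at different thresholds are the only label-free information about $R$ that the data carry until $n$ reaches the order $\log p$.

Section 2 presents these results. Section 3 explains what they imply for studies of neuroplasticity, and Section 4 contains the proofs.

## 2. Minimax Theory

We begin with the class of correlation matrices. For an integer $q\ge1$ set

$$S_q(R):=\sum_{i,j=1}^p|\rho_{ij}|^q,\qquad \mathcal R_p(q,S):=\{R:\ S_q(R)\le S\}. \tag{2.1}$$

The diagonal contributes $p$ to $S_q(R)$, so the main case is $S=Dp$ with a constant $D$. This case includes all networks of bounded average degree. It also includes fields on a lattice whose correlations decay at any polynomial rate, provided that $q$ is large enough. No entry is required to vanish, and the eigenvalues are not restricted.

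Let $z:=\operatorname{artanh}$ be Fisher's transformation, and define

$$\tau:=\tanh\frac{z(a)+z(b)}2,\qquad \gamma:=\log\cosh\frac{z(b)-z(a)}2. \tag{2.2}$$

For a single pair, the best test of $\rho=a$ against $\rho=b$ has error probability $\exp\{-\gamma n+O(\log n)\}$; see Lemma 4.1.

**Theorem 2.1** (Lower Bound). *Consider model (1.1) and the loss (1.2). There are $c>0$ and $n_0$, depending only on $a$ and $b$, such that for all $n\ge n_0$, $q\ge1$, $p\ge4$ and $2p\le S\le p^2$,*

$$\inf_{\check A}\ \sup_{R\in\mathcal R_p(q,S),\ \sigma}E\{L(\check A,R)\}\ \ge\ c\,n^{-1/2}e^{-\gamma n}S,$$

*where the infimum is over all estimators based on $X_1,\dots,X_p$.*

This bound comes from one pair of voxels copied many times, so it contains no penalty for multiple comparisons. We now show that none has to be paid.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $\varphi(r):=\chi(n(|r|-\tau))$ is a slightly smoothed indicator of $|r|>\tau$. For two independent voxels, the sample correlation has the density

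$$w_n(r)=c_n(1-r^2)^{(n-3)/2},\qquad c_n\asymp\sqrt n .$$

Let $\pi_q$ be the orthogonal projection of $\varphi$ in $L_2(w_n)$ onto the polynomials of degree less than $2q$. The estimator is

$$\hat A:=\sum_{i<j}h(r_{ij}),\qquad h:=\varphi-\pi_q. \tag{2.3}$$

For $q=1$ this is the smoothed count minus its expectation under independence. Subtraction of the null expectation is familiar for independent test statistics (Meinshausen and Rice 2006; Cai, Jin and Low 2007), and Efron (2007) corrects counts for the leading effect of dependence. Here the statistics $r_{ij}$ share voxels, and the voxels may be dependent in an arbitrary way.

**Theorem 2.2** (Upper Bound). *Consider model (1.1) and the loss (1.2). Let $q\ge1$ be an integer and suppose that*

$$z(b)\le3z(a). \tag{2.4}$$

*There are $C$ and $n_0$, depending only on $a$, $b$ and $q$, such that for all $n\ge n_0$, all $p$, all scales and every correlation matrix $R$,*

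$$E\{L(\hat A,R)\}\ \le\ n^{C}e^{-\gamma n}S_q(R). \tag{2.5}$$

*The same bound holds if both $A_R$ and $\hat A$ are restricted to any set of pairs chosen in advance.*

Thus, under (2.4), the minimax risk over $\mathcal R_p(q,S)$ is $S\exp\{-\gamma n+O(\log n)\}$, and the estimator does not use $S$. Take $S=Dp$ with $2\le D\le p$. The smallest sample size that gives an expected loss at most $\delta p$ is

$$n=(1+o(1))\,\gamma^{-1}\log(D/\delta),\qquad D/\delta\to\infty,$$

uniformly in $p$. If (2.4) fails, one may decrease $b$. This still gives a sample size free of $p$, but we do not claim that the resulting exponent is sharp.

What else can be learned from so few observations? For $D\ge1$ and $0<\kappa<1$ consider the class of correlation matrices

$$\mathcal N_p(D,\kappa):=\Big\{R:\ \max_i\sum_j|\rho_{ij}|\le D,\ \ \lambda_{\min}(R)\ge\kappa\Big\}. \tag{2.6}$$

The *histogram* of $R$ is the multiset $\{|\rho_{ij}|:i<j\}$. Knowing it is the same as knowing $A_R(t)$ for all $t$. We compare histograms through their moments,

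$$m_k(R):=p^{-1}\sum_{i\ne j}\rho_{ij}^{2k},\qquad d(R,R'):=\sup_{k\ge1}|m_k(R)-m_k(R')|.$$

The *shuffled data* are obtained by giving $U_1,\dots,U_p$ independent random signs and listing them in a uniformly random order. Denote their law by $\mathbb P_R$. Every statistic of the matrix $(|r_{ij}|)$ that ignores the labels of voxels is a function of the shuffled data.

**Theorem 2.3** (Only the Histogram Is Visible). *Consider model (1.1). There is $C$, depending only on $D$ and $\kappa$, such that the following holds for all $n\ge2$, $p\ge2$ and $R,R'\in\mathcal N_p(D,\kappa)$.*

*(i) The total variation distance satisfies*

$$\operatorname{TV}(\mathbb P_R,\mathbb P_{R'})\le e^{Cn}\big[p^{-1/4}+d(R,R')^{1/2}\big]. \tag{2.7}$$

*(ii) If any rule selects two distinct items of the shuffled data, and $\hat\imath,\hat\jmath$ are the voxels they came from, then $E|\rho_{\hat\imath\hat\jmath}|\le e^{Cn}/p$.*

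Let $n\to\infty$ and $n\le c\log p$ with a small $c$. On the class (2.6), the activated pairs are then counted with loss $o(p)$, although any attempt to name one of them fails with probability tending to one. Han and Niles-Weed (2024) study shuffled data with independent coordinates. In (2.7) the coordinates are dependent, and the assertion is that only pairwise information about the dependence survives.

A *network parameter* is a sequence of functions $\theta_p:\mathcal N_p(D,\kappa)\to[0,1]$ that are invariant under permutations and sign changes of the voxels. Its minimax risk is

$$\mathcal M_{n,p}:=\inf_{\check\theta}\ \sup_{R\in\mathcal N_p(D,\kappa),\ \sigma}E|\check\theta-\theta_p(R)|,$$

where $\check\theta$ is any estimator based on the original data (1.1).

**Corollary 2.1** (Characterization). *For a network parameter the following are equivalent.*

*(a) For every $\delta>0$ there is $n$ such that $\mathcal M_{n,p}\le\delta$ for all large $p$.*

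*(b) For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $p$ and all $R,R'\in\mathcal N_p(D,\kappa)$, the inequality $d(R,R')\le\varepsilon$ implies $|\theta_p(R)-\theta_p(R')|\le\delta$.*

*Furthermore, if $n\ge2$ and $R,R'\in\mathcal N_p(D,\kappa)$ have the same histogram, then*

$$\mathcal M_{n,p}\ge\tfrac12|\theta_p(R)-\theta_p(R')|\,\big(1-e^{Cn}p^{-1/4}\big). \tag{2.8}$$

## 3. Application: Neuroplasticity

Suppose that the pre-training and post-training sessions follow model (1.1) with the same $n$ and $p$ and with correlation matrices $R_0$ and $R_1$. Assume (2.4), $n\ge n_0$ and $S_1(R_k)\le Dp$ for $k=0,1$. Restrict all counts to pairs with one voxel in each hemisphere, and let $\tilde A_k:=\sum\varphi(r_{ij})$ be the uncorrected count in session $k$.

When $p$ is large, each $\tilde A_k$ may consist almost entirely of false discoveries. For $q=1$, however, the correction in (2.3) is a constant, and it cancels in the difference. By Theorem 2.2 and Markov's inequality, with probability at least $1-2Dn^Ce^{-\gamma n}/\delta$,

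$$A_{R_1}(b)-A_{R_0}(a)-\delta p\ \le\ \tilde A_1-\tilde A_0\ \le\ A_{R_1}(a)-A_{R_0}(b)+\delta p .$$

So the two counts may be compared without any adjustment for the number of pairs.

The step from pairs to participating voxels is a different matter. Table 3.1 lists four networks in which every nonzero correlation equals $0.4$. Here $b<0.4$, $m\ge3$ is fixed, and $p$ is a multiple of $3m(m-1)$. All four belong to $\mathcal N_p(m,0.2)$.

**Table 3.1:** Two pairs of networks with equal histograms

| Network | Activated pairs | Participating voxels | Largest component |
|---|---|---|---|
| $p/2$ disjoint pairs | $p/2$ | $p$ | $2$ |
| $p/(m(m-1))$ disjoint cliques of size $m$ | $p/2$ | $p/(m-1)$ | $m$ |
| $p/3$ disjoint triangles | $p$ | $p$ | $3$ |
| One cycle through all voxels | $p$ | $p$ | $p$ |

By (2.8) and the first two rows, the fraction of participating voxels cannot be estimated consistently over this class while $n\le c\log p$. By the last two rows, the same holds for the relative size of the largest component, for connectedness, and for the clustering coefficient.

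The order $\log p$ is exact. If $n\ge3\gamma^{-1}\log p$, then Lemma 4.1 and the union bound show that thresholding at $\tau$ correctly classifies all pairs outside the tolerance zone, with probability tending to one.

We may conclude that a change in the number of activated pairs can be established from a bounded number of observations. A claim that new voxels have been recruited requires, in general, on the order of $\log p$ observations or additional information such as anatomy. These conclusions concern model (1.1). They are not a reanalysis of the data of Efromovich and Smirnova (2014).

## 4. Proofs

Let $\nu$ be the uniform distribution on the unit sphere of $\mathbb R^n$, and let $Z,Z_1,Z_2,\dots$ be independent standard normal vectors in $\mathbb R^n$. Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. The number $N_k$ of multi-indices with $|\alpha|=k$ satisfies $\sum_kN_kx^k=(1-x)^{-n}$. Mehler's formula states that, for bounded $f$ and $|t|<1$,

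$$Ef\big(tx+\sqrt{1-t^2}\,Z\big)=\sum_\alpha t^{|\alpha|}E\{f(Z)H_\alpha(Z)\}H_\alpha(x). \tag{4.1}$$

The Gaussian interpolation and covariance identities used below are standard; see Nourdin and Peccati (2012).

The following reduction is used in the lower bounds. Draw the $\log\sigma_i$ independently and uniformly from $[-T,T]$. As $T\to\infty$, the law of $(X_i)$ approaches that of $(\sigma_iU_i)$ in total variation, because given the standardized data the two laws of the logarithms of the norms differ by a fixed shift. Hence, for finitely many matrices $R$ and a bounded loss, it suffices to consider randomized estimators based on $(U_i)$.

Until the proof of Theorem 2.3, constants depend only on $a,b,q$, the sample size $n$ exceeds such a constant, and $\eta:=e^{-\gamma n}$.

**Lemma 4.1.** *Let $r$ be the sample correlation of a pair with correlation $\rho$. With constants depending only on $a$ and $b$:*

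*(i) $P(|r|\ge\tau)\le C\sqrt n\,\eta$ if $|\rho|\le a$, and $P(|r|\le\tau+1/n)\le C\sqrt n\,\eta$ if $|\rho|\ge b$.*

*(ii) Under (2.4), $P(|r|\ge\tau)\le C\sqrt n\,\eta^2$ if $|\rho|\le1/n$.*

*(iii) For $\rho=a$ and for $\rho=b$, the density of $r$ is at least $c\sqrt n\,\eta$ on $[\tau,\tau+1/n]$.*

*Proof.* The case $|\rho|=1$ is trivial. Otherwise, by Fisher (1915), the density of $r$ is

$$w_n(r)(1-\rho^2)^{n/2}\int_0^\infty(\cosh s-\rho r)^{-n}ds\Big/\int_0^\infty\cosh^{-n}s\,ds .$$

For $|y|<1$ we have $\cosh s-y\ge(1-y)\cosh^2(s/2)$. For $0\le y<1$ we also have $\cosh s-y\le(1-y)\cosh(s/\sqrt{1-y})$. Since $\cosh(z(r)-z(\rho))=(1-\rho r)/\sqrt{(1-r^2)(1-\rho^2)}$, the density equals

$$\vartheta\,c_n(1-r^2)^{-3/2}\cosh^{-n}\big(z(r)-z(\rho)\big),$$

where $\vartheta\le2$, and $\vartheta\ge\sqrt{1-\rho r}$ if $\rho r\ge0$. A shift of the argument by $O(1/n)$ changes $\cosh^{-n}$ by a bounded factor. This gives (iii) and the second part of (i).

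If $|\rho|\le a$, then $z(r)-z(\rho)$ has a density at most $C\sqrt n\cosh^{1-n}(\cdot)$. Therefore

$$P(|r|\ge\tau)\le C\sqrt n\cosh^{-n}\big(z(\tau)-|z(\rho)|\big).$$

This gives the first part of (i). It also gives (ii), because (2.4) implies $\cosh z(\tau)\ge\cosh(z(b)-z(a))\ge e^{2\gamma}$. ∎

*Proof of Theorem 2.1.* Set $m:=\lfloor\sqrt{S/8}\rfloor$, so that $2m\le p$ and $m^2\ge S/32$. Form two groups of $m$ voxels, with correlation one inside each group and correlation $\rho$ between the groups. Let the other voxels be independent. Then $S_q(R)\le4m^2+p\le S$.

The interval in (1.2) is the point $m(m-1)$ if $\rho=a$, and the point $m(m-1)+m^2$ if $\rho=b'>b$. We may assume that $0\le\check A\le p^2$ and apply the reduction to $(U_i)$. The sample correlation between the groups is then sufficient. If $f_\rho$ denotes its density, the sum of the two risks is at least $m^2\int\min(f_a,f_{b'})$. Let $b'\downarrow b$ and use Lemma 4.1(iii). Theorem 2.1 is proved.

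The upper bound rests on the next lemma. Moment bounds based on the Hermite rank go back to Taqqu (1977). We need one that is valid for singular matrices and loses only a power of $n$. Write $r(x,y):=\langle x,y\rangle/(|x||y|)$.

**Lemma 4.2.** *Assume (2.4). Let $Y_1,\dots,Y_4\in\mathbb R^n$ be centered and jointly Gaussian with $E\{Y_iY_j^\top\}=Q_{ij}\mathrm{Id}$, where $Q$ is any correlation matrix with $|Q_{12}|\le1/n$. Set $s_i:=\max_{j\ne i}|Q_{ij}|$ and $\Psi(y):=h(r(y_1,y_2))\,h(r(y_3,y_4))$. Then*

$$|E\Psi(Y)|\le n^C\eta^2(s_1s_2s_3s_4)^q.$$

*Proof.* For $t\in[0,1]^4$ put $Y_i^t:=t_iY_i+\sqrt{1-t_i^2}\,Z_i$, where the $Z_i$ are independent of $Y$, and put $\Phi(t):=E\Psi(Y^t)$. For $i\ne j$ the correlation between $Y_i^t$ and $Y_j^t$ is $t_it_jQ_{ij}$.

*Step 1: derivatives of $\Psi$.* On $[-1,1]$, the square of the $k$th orthonormal polynomial for $w_n$ is bounded by the dimension of the spherical harmonics of degree $k$, which is at most $n^k$. Hence Lemma 4.1(ii) gives $\sup_{[-1,1]}|\pi_q|\le n^C\eta^2$. The same bound holds for the derivatives of $\pi_q$, since its degree is fixed. Thus

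$$|h^{(k)}(r)|\le n^C\big[I(|r|\ge\tau)+\eta^2\big],\qquad 0\le k\le16q .$$

A partial derivative of $x/|x|$ of order $k$ has norm at most $C_k|x|^{-k}$, with $C_k$ free of $n$. So every partial derivative of $\Psi$ of order at most $16q$ satisfies

$$|\partial\Psi(y)|\le n^C\Big[I(|r(y_1,y_2)|\ge\tau)+\eta^2+\sum_{i=1}^4|y_i|^{-16q}I(|y_i|<1)\Big].$$

For large $n$ we have $E\{|Z|^{-16q}I(|Z|<1)\}\le1/\Gamma(n/2)\le\eta^2$. Together with Lemma 4.1(ii) this yields

$$E|\partial\Psi(Y^t)|\le n^C\eta^2,\qquad t\in[0,1]^4. \tag{4.2}$$

*Step 2: derivatives of $\Phi$.* For a smooth $G$ with bounded derivatives, Gaussian interpolation gives

$$\frac{\partial}{\partial t_i}EG(Y^t)=\sum_{j\ne i}Q_{ij}t_j\,E\{(\nabla_i\cdot\nabla_j)G(Y^t)\},$$

and this holds for singular $Q$ as well. The formula may be applied $8q$ times starting from $G=\Psi$. To see this, multiply $\Psi$ by $\prod_i\chi(|y_i|/\delta-1)$ and let $\delta\to0$. The expected derivatives of order at most $16q$ converge uniformly in $t$, because $E|Z|^{-16q}<\infty$. Thus $\Phi$ has $8q$ continuous derivatives.

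By induction, a derivative of $\Phi$ of order $k_i$ in each $t_i$ is a sum of a bounded number of terms

$$\text{const}\cdot\prod_{ij\in\mathcal G}Q_{ij}\ \prod_{i=1}^4t_i^{\deg(i)-k_i}\ E\Big\{\prod_{ij\in\mathcal G}(\nabla_i\cdot\nabla_j)\Psi(Y^t)\Big\}.$$

Here $\mathcal G$ is a loopless multigraph on $\{1,2,3,4\}$ with at most $\sum_ik_i$ edges and with $\deg(i)\ge k_i$ for all $i$. Indeed, each differentiation in $t_i$ either adds an edge at $i$ or lowers a positive power of $t_i$.

Take all $k_i=2q$. Since $|Q_{ij}|\le\sqrt{s_is_j}$, the first product is at most $\prod_is_i^q$ in absolute value. Each operator $\nabla_i\cdot\nabla_j$ has $n$ terms, so (4.2) implies

$$\big|\partial_{t_1}^{2q}\cdots\partial_{t_4}^{2q}\Phi(t)\big|\le n^C\eta^2\prod_is_i^q. \tag{4.3}$$

*Step 3: behavior on the faces of the cube.* Fix $y\ne0$. Average a polynomial in $x$ of degree less than $2q$ over the Gaussian radius and over the rotations that fix $y$. The result is a polynomial in $r(x,y)$ of degree less than $2q$. By the definition of $h$, the function $x\mapsto h(r(x,y))$ is therefore orthogonal to every $H_\alpha$ with $|\alpha|<2q$.

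Integrate over $Z_i$ with the help of (4.1), and then apply the Cauchy–Schwarz inequality. Uniformly in the other coordinates of $t$,

$$|\Phi(t)|\le\sup|\Psi|\Big(\sum_{k\ge2q}N_kt_i^{2k}\Big)^{1/2}=O(t_i^{2q}),\qquad t_i\to0 .$$

So $\Phi$ and its first $2q-1$ derivatives in $t_i$ vanish on the face $t_i=0$. Taylor's formula, applied in each variable in turn, shows that $|\Phi(1,1,1,1)|$ is bounded by the right side of (4.3). ∎

*Proof of Theorem 2.2.* We may assume that all $\sigma_i=1$. Write $S:=S_q(R)$. Call a pair *weak* if $|\rho_{ij}|\le1/n$ and *strong* otherwise, and split $\hat A=\hat A_{w}+\hat A_{s}$ accordingly.

There are at most $n^qS$ strong pairs, and they include all pairs counted in $A_R(a)$. Recall that $0\le\varphi\le1$, that $\varphi(r)=0$ for $|r|\le\tau$, and that $\varphi(r)=1$ for $|r|\ge\tau+1/n$. By Lemma 4.1(i) and the bound on $\pi_q$,

$$E\{L(\hat A_{s},R)\}\le n^qS\big(C\sqrt n\,\eta+n^C\eta^2\big). \tag{4.4}$$

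Next, expand $E\hat A_{w}^2$ and apply Lemma 4.2 to each quadruple $(X_{i_1},\dots,X_{i_4})$. Repeated indices are allowed, since $Q$ may be singular. Replacing each maximum by a sum, we get

$$E\hat A_{w}^2\le n^C\eta^2\sum_{i_1,\dots,i_4=1}^p\ \prod_{k=1}^4\ \sum_{l\ne k}|\rho_{i_ki_l}|^q .$$

The product expands into 81 terms. Each corresponds to a graph on four vertices with no isolated vertex, and such a graph contains two disjoint edges or a star with three edges. Bound all other factors by one. Two disjoint edges contribute $S^2$. A star contributes $\sum_iD_i^3$, where $D_i:=\sum_j|\rho_{ij}|^q$.

By Schur's product theorem, $(\rho_{ij}^q)$ is a correlation matrix. Let $\epsilon_j$ be the sign of $\rho_{ij}^q$. The Cauchy–Schwarz inequality for this matrix gives

$$D_i=\sum_j\epsilon_j\rho_{ij}^q\le\Big(\sum_{j,k}\epsilon_j\epsilon_k\rho_{jk}^q\Big)^{1/2}\le S^{1/2}.$$

Hence $\sum_iD_i^3\le S\sum_iD_i=S^2$, and $E\hat A_{w}^2\le81n^C\eta^2S^2$. Since $L(\hat A,R)\le L(\hat A_{s},R)+|\hat A_{w}|$, this and (4.4) prove (2.5). Every bound was applied term by term, so the argument holds for any fixed set of pairs. Theorem 2.2 is proved.

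We now turn to the shuffled data. For functions $\xi$ and $\xi'$ of $k$ and $k'$ points of the sphere, let $\xi\circ\xi'$ be the average of $\xi\otimes\xi'$ over all permutations of the $k+k'$ arguments. This product is bilinear, commutative and associative. Also $\|\xi\circ\xi'\|_1\le\|\xi\|_1\|\xi'\|_1$, where all norms and densities refer to powers of $\nu$. Call $\xi$ *centered* if its integral in each single argument is zero. The next lemma smooths by a common component of the factors, a device used for convolutions by Roos (2010).

**Lemma 4.3.** *Let $y_1,\dots,y_m$ be probability densities on the sphere, with $y_i\ge\beta_i$ for constants $\beta_i\ge0$, and let $\Lambda:=\sum_i\beta_i>0$. If $\xi$ is a centered function of $k\ge1$ points, then*

$$\|\xi\circ y_1\circ\dots\circ y_m\|_1\le(k!/\Lambda^k)^{1/2}\|\xi\|_2 .$$

*Proof.* Write $y_i$ as a mixture that gives weight $\beta_i$ to the uniform density. Let $M$ be the number of factors in which the uniform component is chosen. Given the choices, the norm is at most $\|\xi\circ1^{\circ M}\|_2$. This function is an average of $\binom{M+k}k$ orthogonal terms, each of norm at most $\|\xi\|_2$. It remains to use Jensen's inequality and

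$$E\binom{M+k}{k}^{-1}=k\int_0^1s^{k-1}E(1-s)^Mds\le k\int_0^\infty s^{k-1}e^{-\Lambda s}ds=\frac{k!}{\Lambda^k}. \tag{4.5}$$

∎

*Proof of Theorem 2.3.* From now on constants depend only on $D$ and $\kappa$. We may assume that all $\sigma_i=1$ and that $p$ exceeds a large constant. The idea is to remove the dependence gradually and to compensate for it by a random perturbation of the common marginal density.

*Step 1: conditional independence.* Write $X_i=\sqrt{1-\kappa/2}\,W_i+\sqrt{\kappa/2}\,Z_i$. Here $W$ is independent of $(Z_i)$ and follows (1.1) with unit scales and the correlation matrix

$$\Omega=(\omega_{ij}):=\big(R-\tfrac\kappa2\mathrm{Id}\big)\big/\big(1-\tfrac\kappa2\big).$$

Its eigenvalues are at least $\kappa/2$, and its absolute row sums are at most $2D$. Put $\lambda^2:=2/\kappa-1$. Given $W$, the randomly signed vectors $U_i$ are independent with densities $f_{W_i}$, where

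$$f_w(u):=e^{-\lambda^2|w|^2/2}E\cosh\big(\lambda|Z|\langle w,u\rangle\big)\ \ge\ e^{-\lambda^2|w|^2/2}.$$

Completing the square in the integral over $|Z|$ shows that $f_w(u)$ and $|\nabla_wf_w(u)|$ are bounded by

$$F(w):=C\,\Gamma(n/2)^{-1}E(1+\lambda|w|+|\zeta|)^n,\qquad\zeta\sim N(0,1).$$

Gaussian moment bounds and Stirling's formula give $EF(W_i)^4\le e^{Cn}$.

Set $e_i:=f_{W_i}-1$. This function is centered and $Ee_i=0$. The density of $\mathbb P_R$ is $E\{(1+e_1)\circ\dots\circ(1+e_p)\}$.

*Step 2: the perturbation.* Put $\psi_\alpha(u):=EH_\alpha(|Z|u)$. It is centered for $\alpha\ne0$ and has the parity of $|\alpha|$. The sum $\sum_{|\alpha|=k}\psi_\alpha^2$ is invariant under rotations, and its integral is at most $N_k$. Hence it is at most $N_k$ everywhere.

By (4.1), the density of $(U_i,U_j)$ is $\sum_\alpha\rho_{ij}^{|\alpha|}\psi_\alpha\otimes\psi_\alpha$. Random signs remove the odd terms, and so

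$$V_R:=\sum_{i\ne j}E\{e_i\otimes e_j\}=p\sum_{k\ge1}m_k(R)\sum_{|\alpha|=2k}\psi_\alpha\otimes\psi_\alpha .$$

Since $|\rho_{ij}|\le1-\kappa$ for $i\ne j$, we have $m_k(R)\le D(1-\kappa)^{2k-1}$. Therefore $|m_k(R)-m_k(R')|\le[d(R,R')D(1-\kappa)^{2k-1}]^{1/2}$. The generating function of $N_k$ now gives

$$\|V_R\|_2\le pe^{Cn},\qquad\|V_R-V_{R'}\|_2\le pe^{Cn}d(R,R')^{1/2}, \tag{4.6}$$

and also $B^2:=\sum_km_k(R')N_{2k}^2\le e^{2C_0n}$ for a constant $C_0$.

Choose a multi-index at random, giving probability $m_k(R')N_{2k}/B^2$ to each $\alpha$ with $|\alpha|=2k\ge2$. Set $v:=\pm B\psi_\alpha/\sqrt{N_{|\alpha|}}$ with a random sign, and set $v:=0$ if $B=0$. Then $v$ is centered, $Ev=0$, $|v|\le e^{C_0n}$ and $E\{v\otimes v\}=V_{R'}/p$.

Let $K:=\lceil\sqrt p\rceil$. Let $g_1,\dots,g_K$ be independent copies of $v/\sqrt{K(p-1)}$, independent of $W$, and put $g:=\sum_lg_l$. Then

$$\sum_l\|g_l\|_\infty\le\beta/2,\qquad\beta:=2e^{C_0n}\sqrt{K/(p-1)}\le e^{Cn}p^{-1/4}.$$

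If $\beta\ge1$, then (2.7) is trivial. Otherwise set $t_0:=(1-\beta)^2$.

*Step 3: interpolation.* For $0\le t\le1$ define

$$y_i:=1+\sqrt t\,e_i+sg,\qquad s:=\sqrt{(t_0-t)_+},\qquad\mu(t):=E\{y_1\circ\dots\circ y_p\}.$$

Then $\mu(1)$ is the density of $\mathbb P_R$, while $\mu(0)$ does not depend on $R$. Each $y_i$ is a probability density, because it integrates to one and

$$y_i\ge\sqrt t\,f_{W_i}+(1-\sqrt t)/2\ge\tfrac12e^{-\lambda^2|W_i|^2/2}.$$

Let $\Pi_J$ be the $\circ$-product of the $y_i$ with $i\notin J$. If $|J|\le3$, Jensen's inequality shows that the lower bounds of these factors sum to at least

$$\Lambda_0:=\frac p4\exp\Big(-\lambda^2p^{-1}\sum_i|W_i|^2\Big).$$

Set $\Xi:=32\exp(2\lambda^2p^{-1}\sum_i|W_i|^2)$. Since $\|\Omega\|\le2D$ and $p$ is large, $E\Xi^4\le e^{Cn}$. By Lemma 4.3, for a centered function $\xi$ of $k\le3$ points,

$$\|\xi\circ\Pi_J\|_1\le\Xi\,p^{-k/2}\|\xi\|_2,\qquad|J|\le3. \tag{4.7}$$

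This remains true if one summand $g_l$ of $g$ is multiplied by a number in $[0,1]$.

The function $\mu$ is continuous. For $t\notin\{0,t_0\}$ its derivative satisfies $2\mu'(t)=\Delta_1-I(t<t_0)\Delta_2$, where

$$\Delta_1:=t^{-1/2}\sum_iE\{e_i\circ\Pi_i\},\qquad\Delta_2:=s^{-1}\sum_iE\{g\circ\Pi_i\}.$$

Let $\bar\Pi$ be the average of $\Pi_{ij}$ over $i\ne j$. We are going to show that

$$\|\Delta_1-V_R\circ E\bar\Pi\|_1\le e^{Cn}p^{-1/2},\qquad\|\Delta_2-V_{R'}\circ E\bar\Pi\|_1\le e^{Cn}p^{-1/4}. \tag{4.8}$$

*Step 4: the first bound in (4.8).* Put $G_w:=\int_0^1E\{(\nabla f)_{xw+\sqrt{1-x^2}Z}\}dx$, where the gradient is taken in the subscript. By Jensen's inequality, $E\sup_u|G_{W_i}(u)|^4\le e^{Cn}$. For a smooth function $\Phi$ that grows polynomially together with its gradient, the Gaussian covariance identity reads

$$E\{e_i(u)\Phi(W)\}=\sum_j\omega_{ij}E\langle G_{W_i}(u),\nabla_j\Phi(W)\rangle .$$

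Define the centered functions $T_{ij}(u,u'):=\omega_{ij}\langle G_{W_i}(u),\nabla f_{W_j}(u')\rangle$. The identity gives

$$\Delta_1=\sum_{i\ne j}E\{T_{ij}\circ\Pi_{ij}\},\qquad ET_{ij}=E\{e_i\otimes e_j\}.$$

Any pair of indices can be turned into any other by at most two replacements. One replacement changes the product by

$$\Pi_{ij}-\Pi_{kj}=\sqrt t\,(e_k-e_i)\circ\Pi_{ijk},$$

which supplies a third centered argument. By (4.7) and Hölder's inequality, replacing every $\Pi_{ij}$ by $\bar\Pi$ changes $\Delta_1$ by at most $e^{Cn}p^{-3/2}\sum_{i\ne j}|\omega_{ij}|\le e^{Cn}p^{-1/2}$.

It remains to replace $T:=\sum_{i\ne j}T_{ij}$ by its mean $V_R$. The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation in absolute value (Kolmogorov and Rozanov 1960). For $(W_i,W_j)$ and $(W_k,W_l)$ the latter is at most $(2/\kappa)(|\omega_{ik}|+|\omega_{il}|+|\omega_{jk}|+|\omega_{jl}|)$. Applying this at each point $(u,u')$, we get

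$$E\|T-V_R\|_2^2\le e^{Cn}\sum_{i,j,k,l}|\omega_{ij}||\omega_{ik}||\omega_{kl}|\le e^{Cn}p .$$

By (4.7), $\|E\{(T-V_R)\circ\bar\Pi\}\|_1\le e^{Cn}p^{-1/2}$. This verifies the first bound.

*Step 5: the second bound in (4.8).* Let $\Pi_J^l(x)$ denote $\Pi_J$ with $g_l$ replaced by $xg_l$. Its derivative in $x$ is $sg_l\circ\sum_{j\notin J}\Pi^l_{J\cup\{j\}}(x)$. The summand $g_l$ has mean zero and is independent of $\Pi_J^l(0)$. Hence Taylor's formula gives

$$s^{-1}E\{g_l\circ\Pi_i\}=E\{g_l\circ g_l\}\circ\sum_{j}E\Pi_{ij}^l(0)+s\sum_{j,k}\int_0^1(1-x)E\{g_l^{\circ3}\circ\Pi_{ijk}^l(x)\}dx,$$

where $i,j,k$ are distinct. In the first sum substitute

$$\Pi_{ij}^l(0)=\Pi_{ij}-sg_l\circ\sum_k\int_0^1\Pi_{ijk}^l(x)\,dx .$$

Now sum over $i$ and $l$. The main terms add up to $V_{R'}\circ E\bar\Pi$, because $\sum_lE\{g_l\otimes g_l\}=V_{R'}/(p(p-1))$. There are at most $2Kp^3$ other terms. Each has three centered arguments, and by (4.7) its norm is at most $e^{Cn}p^{-3/2}(Kp)^{-3/2}$. Their total is at most $e^{Cn}K^{-1/2}$, which verifies the second bound.

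*Step 6: proof of (i).* By (4.6)–(4.8),

$$\|\mu'(t)\|_1\le e^{Cn}\big[p^{-1/4}+d(R,R')^{1/2}\big]\quad(t<t_0),\qquad\|\mu'(t)\|_1\le e^{Cn}\quad(t>t_0).$$

Since $1-t_0\le2\beta$, the norm $\|\mu(1)-\mu(0)\|_1$ is bounded by the right side of (2.7). Repeat the argument with $R'$ in place of $R$ and with the same $g$. The function $\mu(0)$ does not change, and the triangle inequality proves (i).

*Step 7: proof of (ii).* Fix $i\ne j$ and condition on $W$. The probability that the rule selects these two voxels is at most $F(W_i)F(W_j)$ times the same probability computed with their densities replaced by the uniform one.

Decompose the other densities as in Lemma 4.3. Given the choices of components, there are $M+2$ independent uniform points. The rule sees them in a random order, so it selects any particular two of them with probability at most $\binom{M+2}2^{-1}$. By (4.5) and the inequality $2\Lambda_0^{-2}\le\Xi p^{-2}$,

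$$P\big(\{\hat\imath,\hat\jmath\}=\{i,j\}\big)\le p^{-2}E\{\Xi F(W_i)F(W_j)\}\le e^{Cn}p^{-2}.$$

Multiply by $|\rho_{ij}|$ and sum over the pairs. Theorem 2.3 is proved.

*Proof of Corollary 2.1.* Average the risk over permutations and sign changes of $R$ and $R'$, and use the reduction to $(U_i)$. The two-point inequality gives

$$2\mathcal M_{n,p}\ge|\theta_p(R)-\theta_p(R')|\big(1-\operatorname{TV}(\mathbb P_R,\mathbb P_{R'})\big).$$

Together with (2.7), this proves (2.8) and shows that (a) implies (b).

For the converse we estimate $m_k(R)=2p^{-1}\int_0^1A_R(t)\,d(t^{2k})$. Fix $0<\ell\le\kappa/4$, put $t_j:=j\ell$, and consider all $j\ge1$ with $t_j<1-\kappa$. Checking the cases $t_{j+1}\le1/2$ and $t_{j+1}>1/2$ separately, we find that

$$z(t_{j+1})-z(t_j)\le\ell/(1-t_{j+1}^2)\le2t_j\le2z(t_j).$$

So (2.4) holds for $(a,b)=(t_j,t_{j+1})$. Let $\hat A_j$ be the corresponding estimator with $q=1$, let $L_j$ be its loss, and set

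$$\hat m_k:=2p^{-1}\sum_j\hat A_j\,(t_{j+1}^{2k}-t_j^{2k}).$$

The interval $[0,\ell]$ contributes at most $D\ell$ to $m_k(R)$. If $|\rho|\in(t_j,t_{j+1}]$, then $t_{j+1}^{2k}-t_j^{2k}\le4k\ell|\rho|$. Therefore

$$|\hat m_k-m_k(R)|\le5kD\ell+2p^{-1}\sum_jL_j .$$

By Theorem 2.2, the expectation of the last term tends to zero as $n\to\infty$, uniformly in $p$ and $R$.

Given $\delta$ and $\varepsilon$ from (b), choose $k_0$ with $D(1-\kappa)^{2k_0}\le\varepsilon$, then a small $\ell$, and then a large $n$. Using a finite net, choose $\hat R\in\mathcal N_p(D,\kappa)$ that minimizes $\max_{k\le k_0}|m_k(\hat R)-\hat m_k|$ to within $\varepsilon/4$. Then $d(\hat R,R)\le\varepsilon$ with probability at least $1-\delta$. Hence the risk of $\theta_p(\hat R)$ is at most $2\delta$ for all large $p$. Corollary 2.1 is proved.

## 5. Conclusion

The condition $n\gtrsim\log p$ is needed for finding correlated pairs, but not for counting them. In the Gaussian model, and under (2.4), a corrected count attains the minimax error exponent over the classes (2.1), and this exponent is that of a single comparison. For well-conditioned matrices with bounded absolute row sums, a network parameter can be estimated from a bounded number of observations exactly when it is, asymptotically, a uniformly continuous function of the histogram.

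Two limitations should be noted. The correction (2.3) uses the exact null law of the sample correlation, so the results do not cover unknown temporal dependence, non-Gaussian data or fixed regression curves. Also, we have found the order $\log p$ at which other features of a network become visible, but not the constant in front of it.
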